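# Polynomial-Time Learning and Consistent Selection in Full-Covariance Gaussian Mixtures with Local Feature Relevance

Claude

*Autonomous unpublished manuscript*

In a Gaussian mixture with local feature relevance, each cell of an observation follows either the correlated Gaussian law of its cluster or a shared background. With $K$ clusters and $J$ variables, the model has up to $K2^J$ Gaussian components, which puts it beyond existing polynomial-time methods. We prove that, for every fixed $K$, it can be learned in polynomial time with no assumption of separation, sparsity, minimum weight or identifiability, and with an unknown background. The proof rests on a sharp locality theorem: the marginals of order $6K-3$ determine the whole distribution, and those of order $6K-4$ do not. The resulting estimator selects the cluster-specific relevant variables consistently whenever they are identifiable, including variables that are relevant only through their correlations. Under explicit margin conditions, $O(\log J)$ observations suffice. We also show that the penalized classification criterion proposed for this model is not selection consistent, which settles a question left open by its authors.

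**Keywords:** Gaussian Mixture Models, Local Feature Relevance, Variable Selection, Selection Consistency, Method of Moments, Polynomial-Time Learning.

## 1 Introduction

Variable selection in model-based clustering has mostly been either local with diagonal covariances (Li et al., 2009) or global with full covariances (Raftery and Dean, 2006). The FC-GMM-LFR model of Toussile and Fotso (2026) combines local selection with full covariances, through a cellwise replacement mechanism similar to that of Alqallaf et al. (2009). Its likelihood is a sum over $2^J$ activation profiles. Its authors therefore maximize a penalized classification criterion by local ascent, and leave its selection consistency open. Behind that question lies a more basic one: can any tractable procedure learn this model and its relevant variables?

Two families of results come closest. The first learns full-covariance Gaussian mixtures without separation (Belkin and Sinha, 2010; Moitra and Valiant, 2010; Bakshi et al., 2022). For two components, it also yields coordinatewise estimates and feature selection from a sample logarithmic in the dimension (Hardt and Price, 2015; Azizyan et al., 2015). These methods are polynomial only for a bounded number of Gaussian components. The second family learns mixtures of product distributions (Feldman et al., 2006, 2008; Chen and Moitra, 2019; Gordon et al., 2024). It accommodates independent activations but excludes correlation within clusters. FC-GMM-LFR contains both settings: rates equal to one give arbitrary Gaussian mixtures, and diagonal covariances give noisy versions of arbitrary binary product mixtures.

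In this paper, we give a polynomial-time estimator for the whole model. To our knowledge, it is the first such guarantee with both cellwise activation and full covariances. The starting observation is that the *random mean and covariance* of an observation have an independence structure that the observation itself lacks. They form a random induced subgraph of a labelled graph, and we develop the identification and estimation theory of mixtures of such subgraphs.

Several tools come from earlier work. The semialgebraic treatment of moments in fixed dimension follows Belkin and Sinha (2010), and Kivva et al. (2021) also read latent structure from the mixing measures of small marginals. Enumerating a few parameters and solving for the others is the strategy of Feldman et al. (2008). Our stability theorem extends a local-to-global inequality that Chen and Moitra (2019) proved for product mixtures.

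Section 2 proves that low-order marginals determine the model. Section 3 presents the estimator, Section 4 treats variable selection, and Section 5 concludes. Proofs are in the appendices.

## 2 Latent Arrays and Low-Order Marginals

This section recalls the model, defines its latent array, and states the exact and the stable forms of the locality theorem.

### 2.1 Notation

An observation $y\in\mathbb R^J$ is generated as follows.

1. A cluster $z=k$ is drawn with probability $\omega_k$.
2. Independent indicators $s_j\sim\mathrm{Bernoulli}(\gamma_{kj})$ are drawn.
3. The coordinates with $s_j=1$ follow the corresponding marginal of $\mathcal N(\mu_k,\Sigma_k)$. Each other coordinate independently follows $\mathcal N(\mu_{0j},\sigma_{0j}^2)$.

We write $a_{kj}=(\mu_{kj},\Sigma_{k,jj})$ and $b_j=(\mu_{0j},\sigma_{0j}^2)$. For $R\ge2$, the parameter set $\Theta$ is defined by

$$a_{kj},\,b_j\in[-R,R]\times[1/R,R],\qquad R^{-1}I\preceq\Sigma_k\preceq RI .$$

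Weights may vanish, clusters may coincide, and rates range over $[0,1]$. The background is either unknown or prescribed, and the results cover both cases unless stated otherwise.

The law of $y$ is $P_\theta$, with marginal $P_{\theta,S}$ on a set $S$ of variables. The letter $C$ denotes a constant that depends only on $K$ and may change between occurrences. We write $u\lesssim v$ for $u\le R^Cv$. Finally, $\mathcal W$ is the 1-Wasserstein distance for the supremum norm.

### 2.2 The Latent Array

**Definition 2.1** (Latent Array)**.** *The latent array $X$ has vertex entries and edge entries*

$$X_j=s_ja_{zj}+(1-s_j)b_j,\qquad X_{jl}=s_js_l\,\Sigma_{z,jl}\quad(j\ne l).$$

*Its law is $\Lambda_\theta=\sum_k\omega_k\Lambda_k$, where $\Lambda_k$ is the law in cluster $k$, with expectation $\mathbb E_k$. The subarray of entries indexed within $S$ is $X_S$, with law $\Lambda_{\theta,S}$.*

Two facts are used throughout. First, $X_S$ lists the conditional mean and covariance of $y_S$. Since distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), $P_{\theta,S}$ and $\Lambda_{\theta,S}$ determine each other. Second, under $\Lambda_k$, subarrays on disjoint sets are independent, however strongly the variables are correlated.

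The array is still not a product mixture, because edges share vertices. Moreover, when $a_{kj}=b_j$, the indicator $s_j$ is visible only if a neighbour of $j$ is active.

### 2.3 Identification from Marginals of Order $6K-3$

**Theorem 2.2** (Sharp Locality)**.**

*(i) If two $K$-cluster parameters satisfy $P_{\theta,S}=P_{\theta',S}$ whenever $|S|\le6K-3$, then $P_\theta=P_{\theta'}$.*

*(ii) For every $K$, this fails with $6K-4$ in place of $6K-3$, even with a known background.*

The proof is given in Appendix A. The corresponding order for product mixtures is $2K-1$, as for binomial mixtures (Teicher, 1963). The factor three arises because it can take three correlated variables to reveal one activation rate.

### 2.4 Stability in High Dimension

The moments of $P_\theta$ are polynomials in $\theta$ and determine $P_\theta$. By the Hilbert basis theorem, there is $D=D(K)$ such that the moments of degree at most $D$ determine the law in every dimension up to $6K-3$ (Belkin and Sinha, 2010). We call *local moments* the expectations of monomials of degree at most $D$ in at most $6K-3$ variables. Let $d(\theta,\theta')$ be the largest difference between local moments of $P_\theta$ and $P_{\theta'}$.

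**Theorem 2.3** (Local-to-Global Inequality)**.** *For all $\theta,\theta'\in\Theta$,*

$$\mathrm{TV}(P_\theta,P_{\theta'})\le (JR)^C\,d(\theta,\theta')^{1/C}.\tag{1}$$

The proof is given in Appendix B. The factor in (1) is polynomial in $J$, although both laws have exponentially many components. A candidate parameter can therefore be validated without evaluating its likelihood.

## 3 Estimation in Polynomial Time

### 3.1 Main Result

Running times count arithmetic operations and comparisons.

**Theorem 3.1** (Learning without Separation)**.** *For every $K$ there is an algorithm with the following property. Let $\theta\in\Theta$ and $\varepsilon,\beta\in(0,1/2)$. From $(R/\varepsilon)^C\log(J/\beta)$ independent observations, and in time $(JR/\varepsilon)^C\log(1/\beta)$, it returns $\hat\theta\in\Theta$ such that, with probability at least $1-\beta$,*

$$d(\hat\theta,\theta)\le\varepsilon\qquad\text{and}\qquad \mathrm{TV}(P_{\hat\theta,S},P_{\theta,S})\le|S|^C\varepsilon\quad\text{for every }S .$$

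*In particular, $\mathrm{TV}(P_{\hat\theta},P_\theta)\le\varepsilon$ is attained with sample size and time $(JR/\varepsilon)^C\log(1/\beta)$.*

The output belongs to the model: it has $K$ clusters, positive definite covariance matrices and a single background. The proof, in Appendix C, combines Theorem 2.3 with the next two propositions.

### 3.2 Separating the Clusters

A *feature* $f$ is a monomial of degree at most four in the scalar entries of $X$ that involves a nonempty set $V(f)$ of at most three vertices. It must be of one of two kinds. A *vertex feature* has $|V(f)|=1$. In an *edge feature*, every vertex of $V(f)$ is an endpoint of some factor $X_{jl}$.

**Proposition 3.2** (A Short List of Cluster Features)**.** *Suppose that the expectations under $\Lambda_\theta$ of all monomials of degree at most $8K$ on at most $6K-3$ vertices are given to within $\xi\in(0,1)$. In time $(JR/\xi)^C$ one can list candidates for the whole family $(\omega_k,\ \omega_k\mathbb E_kf)_{k,f}$. In at least one candidate, the weights have error at most $\xi$ and all other errors are $\lesssim\xi^{1/(2K-1)}$.*

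A list is needed because the clusters need not be identifiable.

### 3.3 Assembling a Parameter

**Proposition 3.3** (Reconstruction with a Shared Background)**.** *There is $C_0=C_0(K)$ with the following property. Let $0<\kappa\le1/(2R)$, and suppose that all $\mathbb E_kf$ are given to within $\kappa^{C_0}$ for some set of clusters. In time $(J/\kappa)^C$ one can compute parameters for these clusters and a common background, satisfying the constraints of $\Theta$, such that $\mathcal W(\hat\Lambda_{k,S},\Lambda_{k,S})\lesssim\kappa$ whenever $|S|\le6K-3$.*

A single cluster may not reveal which state of a variable is the background. Making these choices compatible across clusters turns out to be a 2-satisfiability problem.

## 4 Relevance of the Variables

### 4.1 Consistent Selection

**Definition 4.1** (Relevance)**.** *Let $v_{kj}=\gamma_{kj}\|a_{kj}-b_j\|_2^2$ if the background is known, and $v_{kj}=\gamma_{kj}(1-\gamma_{kj})\|a_{kj}-b_j\|_2^2$ otherwise. Set*

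$$\rho_{kj}(\theta)=\omega_k\max\Big\{v_{kj},\ \max_{l\ne j}\gamma_{kj}\gamma_{kl}|\Sigma_{k,jl}|\Big\},\qquad B_{kj}(\theta)=\mathbb 1\{\rho_{kj}(\theta)>0\}.$$

For $\omega_k>0$, we have $B_{kj}=0$ exactly when, in cluster $k$, variable $j$ follows the background independently of the other variables. With an unknown background, this interpretation requires $\gamma_{kj}<1$. Variables that matter only through their correlations count as relevant.

**Theorem 4.2** (Selection Consistency)**.** *Let $\hat B$ be obtained by thresholding $\rho(\hat\theta)$. Supports are compared up to a relabelling of the clusters.*

*(i) Fix $J$ and $R$. Suppose that every $\theta'\in\Theta$ with $P_{\theta'}=P_\theta$ has $B(\theta')=B(\theta)$. With $n$ observations, take $\beta=1/n$, $\varepsilon=n^{-c}$ for a small $c=c(K)>0$, and the threshold $1/\log n$. Then $\mathbb P(\hat B=B(\theta))\to1$.*

*(ii) With a known background, the hypothesis of (i) holds under the identifiability conditions (a)–(d) of Toussile and Fotso (2026, Proposition 2.7).*

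*(iii) Suppose that all weights and all nonzero $\rho_{kj}$ are at least $1/R$. Suppose also that there are $2K+1$ disjoint sets of at most $3K$ variables, on each of which the $K$ cluster laws are pairwise at total variation distance at least $1/R$. Then, with threshold $1/(2R)$, we have $\mathbb P(\hat B=B(\theta))\ge1-\beta$ from $R^C\log(J/\beta)$ observations, in time $(JR)^C\log(1/\beta)$.*

The proof is given in Appendix D. The hypothesis of (i) is necessary for any procedure to be consistent at all parameters that generate $P_\theta$. In (iii), the sets need not be known, the supports may be dense, and the clusters may overlap heavily or differ only by their correlations. The order $\log J$ is optimal, since by Fano's inequality it is already needed to locate one shifted variable among $J$.

### 4.2 Inconsistency of Penalized Classification

After maximization over responsibilities and profiles, the criterion of Toussile and Fotso (2026) becomes

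$$\sum_{i=1}^n\log h_\theta(y_i)-\mathrm{pen}_n(B),\qquad h_\theta(y)=\sum_k\omega_k\max_s\ p(s\mid k)\,p(y\mid k,s).\tag{2}$$

It is maximized under $\Sigma_k\succeq\underline\lambda I$, with $\gamma_{kj}\in[\underline\gamma_n,1-\underline\gamma_n]$ if $B_{kj}=1$ and $\gamma_{kj}=0$ otherwise.

**Proposition 4.3** (Failure of the Classification Criterion)**.** *Let the background be known and standard normal. Fix $\underline\lambda\in(0,1]$ and any penalty of order $o(n)$. Let $\underline\gamma_n\in(0,1/2]$ be constant or tend to zero. There is a parameter, admissible for large $n$ and satisfying conditions (a)–(d), at which global maximization of (2) selects the true support with probability tending to zero.*

The proof is given in Appendix D. The asymptotic bias of classification likelihood is classical (Bryant and Williamson, 1978). Here it changes the selected support, and no BIC-type penalty repairs it.

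## 5 Discussion and Concluding Remarks

For fixed $K$, the exponential number of activation profiles is not an obstacle to learning FC-GMM-LFR. Marginals of order $6K-3$ identify its distribution stably, a parameter matching them can be found in polynomial time, and that parameter recovers every identifiable support.

**Limitations.** The exponent $C(K)$ comes from algebraic finiteness theorems and is not explicit, so the algorithm establishes tractability and is not a practical replacement for EM. Statistical query lower bounds for ordinary Gaussian mixtures indicate that the exponent must grow with $K$ (Diakonikolas et al., 2017). We assume that $K$ and $R$ are given and that the background is diagonal. We do not address the computation of posterior cluster probabilities. Proposition 4.3 leaves open the consistency of (2) under strong separation.

**Perspectives.** Theorem 2.2 shows that a composite likelihood of order $6K-3$ always identifies the distribution, which suggests a route to practical estimators. Determining the best exponents, and deciding whether locality survives a correlated background, are natural next questions.

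## References

E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *The Annals of Statistics*, 37:3099–3132, 2009.

F. Alqallaf, S. Van Aelst, V. J. Yohai, and R. H. Zamar. Propagation of outliers in multivariate data. *The Annals of Statistics*, 37:311–331, 2009.

B. Aspvall, M. F. Plass, and R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8:121–123, 1979.

M. Azizyan, A. Singh, and L. Wasserman. Efficient sparse clustering of high-dimensional non-spherical Gaussian mixtures. In *AISTATS*, 2015.

A. Bakshi, I. Diakonikolas, H. Jia, D. M. Kane, P. K. Kothari, and S. S. Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. In *STOC*, 2022.

M. Belkin and K. Sinha. Polynomial learning of distribution families. In *FOCS*, 2010.

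J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

P. Bryant and J. A. Williamson. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika*, 65:273–281, 1978.

S. Chen and A. Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *STOC*, 2019.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

J. Feldman, R. A. Servedio, and R. O'Donnell. PAC learning axis-aligned mixtures of Gaussians with no separation assumption. In *COLT*, 2006.

J. Feldman, R. O'Donnell, and R. A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37:1536–1564, 2008.

S. L. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, and L. J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. In *COLT*, 2024.

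M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. In *STOC*, 2015.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Learning latent causal graphs via mixture oracles. In *NeurIPS*, 2021.

J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications*, 18:95–138, 1977.

Y. Li, M. Dong, and J. Hua. Simultaneous localized feature selection and model detection for Gaussian mixtures. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 31:953–960, 2009.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. In *FOCS*, 2010.

B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics*, 25:239–254, 1985.

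A. E. Raftery and N. Dean. Variable selection for model-based clustering. *Journal of the American Statistical Association*, 101:168–178, 2006.

H. Teicher. Identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 34:1265–1269, 1963.

W. Toussile and S. Fotso. Local feature relevance in full-covariance Gaussian mixture models via penalized classification EM. Research Square preprint, 2026. doi: 10.21203/rs.3.rs-11758566/v1.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 39:209–214, 1968.

## A Exact Locality and Its Fixed-Dimensional Consequences

An *array law* is a law of the same form as $\Lambda_k$, with arbitrary symbols as labels. Vertex $j$ is active independently with probability $\gamma_{kj}$. It shows $a_{kj}$ if active and $b_{kj}$ otherwise. An edge $e$ shows its label $\sigma_{ke}$ if both endpoints are active and $0$ otherwise. For a signed measure $F$, we write $F_S$ for its marginal on $X_S$ and $\|F\|$ for its variation norm.

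### A.1 Locality for Array Laws

**Lemma A.1** (Signed Mixtures of Array Laws)**.** *Let $F=\sum_{k=1}^rc_k\Lambda_k$ be a linear combination of array laws. If $F_S=0$ whenever $|S|\le3(r-1)$, then $F=0$.*

*Proof.* A *pattern* is a conjunction of conditions $X_j=\lambda$, or $X_e=\lambda$ with $\lambda\neq0$, with at most one condition per entry. The indicators of patterns span all functions on the finite set of possible arrays. Suppose that $F\ne0$. Choose a pattern $\pi$ with $F(\pi)\ne0$ whose vertex set $V$ is as small as possible. It suffices to show that $|V|\le3(r-1)$.

**Step 1: A product formula.** Let $G$ be the graph of the edge conditions of $\pi$, and let $N\subseteq V$ be the set of their endpoints. Let $T$ be the set of $k$ whose edge labels, and whose active labels on $N$, agree with $\pi$. For each $k\notin T$, choose an edge of $G$ such that a disagreement occurs on that edge or at one of its endpoints. Let $W$ be the set of endpoints of the chosen edges, so that $|W|\le2(r-|T|)$.

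Call $S$ *admissible* if $W\subseteq S\subseteq V$ and every vertex of $S\cap N$ has a $G$-neighbour in $S$. Let $\pi_S$ consist of the conditions of $\pi$ within $S$. For admissible $S$, this pattern forces all of $S\cap N$ to be active. Hence

$$\Lambda_k(\pi_S)=\mathbb 1\{k\in T\}\,p_k^S,\qquad p_k^S=\prod_{j\in S}p_{kj},\tag{3}$$

where $p_{kj}=\gamma_{kj}$ for $j\in N$, and $p_{kj}$ is the probability of the condition at $j$ for $j\in V\setminus N$. Since $V$ is admissible, $T\neq\emptyset$.

**Step 2: Removable sets.** The non-isolated vertices of $G-W$ can be covered by vertex-disjoint stars, by taking a minimal edge cover. Call the following sets *switches*:

- each single vertex of $V\setminus W$ outside these stars;
- each star with two or three vertices;
- each single leaf of a larger star, except for one reserved leaf per star.

The switches are disjoint, and deleting any family of them from $V$ leaves an admissible set. Indeed, a vertex of $N$ outside the stars has a neighbour in $W$, and each larger star keeps its centre and one leaf. A star with $t\ge4$ vertices provides $t-2\ge t/3$ switches. There are therefore at least $|V\setminus W|/3$ switches.

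**Step 3: Annihilation.** Suppose that distinct switches $S_k$, $k\in T$, exist, and let $S_*=V\setminus\bigcup_kS_k$. Then

$$\sum_{h\in T}c_h\,p_h^{S_*}\prod_{k\in T}\big(p_h^{S_k}-p_k^{S_k}\big)=0,$$

because the factor $k=h$ vanishes. Expanding and using (3), the left side equals $F(\pi)$ plus a linear combination of terms $F(\pi_S)$ with $S\subsetneq V$. These terms vanish by minimality, which contradicts $F(\pi)\ne0$.

There are thus at most $|T|-1$ switches, and $|V|\le2(r-|T|)+3(|T|-1)\le3(r-1)$. □

### A.2 Proof of Theorem 2.2 (Sharp Locality)

*Proof.* For (i), apply Lemma A.1 to $\Lambda_\theta-\Lambda_{\theta'}$ with $r=2K$.

For (ii), first consider one cluster on three variables with standard normal background. Give it zero means, unit variances, $\Sigma_{12}=\Sigma_{23}=1/4$, $\Sigma_{13}=0$, and rates $(t,1/(4t),t)$ with $t\in[1/2,3/4]$. The vertex entries are constant. Each of the two edges is nonzero with probability $1/4$, and both are nonzero with probability $t/4$. The law of the three variables is therefore $Q_t=Q+tG$, where $G\ne0$ is a signed measure whose marginals on any two variables vanish.

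Now take $2K-1$ independent such triples, so that $J=6K-3$. Choose equally spaced $t_0,\dots,t_{2K-1}$ in $[1/2,3/4]$. Give the cluster $Q_{t_i}^{\otimes(2K-1)}$ the weight $\binom{2K-1}{i}2^{-(2K-2)}$, assigning even $i$ to $\theta$ and odd $i$ to $\theta'$. Then $P_\theta-P_{\theta'}$ is proportional to a finite difference of order $2K-1$ of a polynomial of that degree. It is thus a nonzero multiple of $G^{\otimes(2K-1)}$, which vanishes when any one variable is integrated out. □

### A.3 Quantitative Bounds in Fixed Dimension

We use the following form of the Łojasiewicz inequality.

**Lemma A.2** (Bochnak et al., 1998, Proposition 2.6.2 and Theorem 2.6.6)**.** *Let $\mathcal A$ be a closed semialgebraic set of pairs $(R,x)$ with $R\ge2$ and $\|x\|\le R^c$. Let $f,g\ge0$ be continuous semialgebraic functions on $\mathcal A$ such that $f=0$ implies $g=0$. Then $g\le R^Nf^{1/N}$ on $\mathcal A$ for some $N$.*

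Indeed, the cited results give $g^p=hf$ with $h$ continuous and semialgebraic, and show that $h$ and $f$ grow at most polynomially.

In a fixed dimension, $\mathcal W(\Lambda_\theta,\Lambda_{\theta'})$ is the value of a finite transport problem, so it is continuous and semialgebraic in $(\theta,\theta')$. By Theorem 2.2, it vanishes when $d(\theta,\theta')=0$. Hence, for any $m$ depending only on $K$,

$$\max_{|S|\le m}\mathcal W(\Lambda_{\theta,S},\Lambda_{\theta',S})\lesssim d(\theta,\theta')^{1/C}.\tag{4}$$

We also need an elementary bound. Suppose that two Gaussian laws on $\mathbb R^J$ have covariances $\succeq R^{-1}I$, and that their means and covariances differ entrywise by at most $\tau$. Then

$$\mathrm{TV}\le RJ\tau,\tag{5}$$

since the Fisher information along the segment joining their parameters is at most $RJ\tau^2+R^2J^2\tau^2/2$.

## B The Local-to-Global Inequality

### B.1 Product Measures

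**Lemma B.1** (Telescoping)**.** *Let $G=\sum_{k=1}^r\nu_k\otimes p_{k1}\otimes\dots\otimes p_{kL}$, with finite signed measures $\nu_k$ and probability measures $p_{ki}$. If every marginal on the initial factor and at most $r-1$ other factors has norm at most $\delta$, then $\|G\|\le(2L+1)^{r-1}\delta$.*

*Proof.* The case $r=1$ is immediate. In general, up to the order of the factors,

$$G=\Big(\sum_k\nu_k\Big)\otimes\bigotimes_ip_{1i}+\sum_{i=1}^L\Big(\bigotimes_{l<i}p_{1l}\Big)\otimes\sum_{k\ge2}\big[\nu_k\otimes(p_{ki}-p_{1i})\big]\otimes\bigotimes_{l>i}p_{kl}.$$

Each inner sum satisfies the hypothesis with $r-1$ terms and bound $2\delta$, the bracket being the initial factor. By induction, $\|G\|\le\delta+2L(2L+1)^{r-2}\delta$. □

### B.2 Array Laws

In this subsection, constants depend only on $r$.

**Proposition B.2** (Stable Locality for Array Laws)**.** *For every $r$ there are $m_r$ and $C$ such that every combination $F=\sum_{k=1}^rc_k\Lambda_k$ of array laws with $\sum_k|c_k|\le2$ satisfies*

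$$\|F\|\le(2J)^C\delta^{1/C},\qquad\delta=\max_{|S|\le m_r}\|F_S\| .$$

*Proof.* We use induction on $r$, with $m_1=0$. Put $M=m_{r-1}+3r^2$ and $m_r=9Mr^2+2r$. By Lemma A.1 we may assume $\delta>0$. We may also assume that $\delta$ is below a small constant, since $\|F\|\le2$. Let $t=\delta^{1/(2r^2)}$.

A set of at most three vertices *distinguishes* $k$ from $h$ if it carries an event $E$ with $|\Lambda_k(E)-\Lambda_h(E)|\ge t$. Call $k$ and $h$ *near* if there are no $M$ disjoint sets distinguishing them.

**Step 1: The nearness graph is disconnected.** Split the indices into nonempty sets $I$ and $I^c$ with no near pair across them. Fix $S$ with $|S|\le m_{r-1}$. By the choice of $M$, we can greedily select a distinguishing set for each $(k,h)\in I\times I^c$, all disjoint from one another and from $S$. With $E$ the corresponding event, let

$$\psi_{kh}=\frac{\mathbb 1_E-\Lambda_h(E)}{\Lambda_k(E)-\Lambda_h(E)},\qquad\phi=1-\prod_{k\in I}\Big(1-\prod_{h\in I^c}\psi_{kh}\Big).\tag{6}$$

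By independence, $\mathbb E_i\phi=\mathbb 1\{i\in I\}$. Both $|\phi|$ and $|1-\phi|$ are at most $2^rt^{-r^2}$. Let $F^I=\sum_{k\in I}c_k\Lambda_k$. For any function $g$ of $X_S$, we have $\int g\,dF^I=\int g\phi\,dF$. Thus $\|F^I_S\|\le2^r\sqrt\delta$, and the same holds for $I^c$. Applying the induction hypothesis to both parts proves the claim.

**Step 2: Making the laws agree outside a bounded set.** From now on the nearness graph is connected. For each near pair, take a maximal family of disjoint distinguishing sets. Let $U$ be the union of all these sets, so that $|U|\le3Mr^2$. For any event on at most three vertices outside $U$, the probabilities under the $r$ laws differ by at most $rt=:\kappa^3$.

Let $H$ be the graph on $U^c$ formed by the edges with $\Lambda_1(X_e\ne0)\ge\kappa$. For $e=jl\in H$, the event $\{X_e=\sigma_{1e},X_j=a_{1j},X_l=a_{1l}\}$ has probability at least $\kappa/2$ under every law. These three labels are therefore common to all $k$.

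Call a vertex *anchored* if its component in $H$ has at least three vertices. It then lies on some path $i,j,l$ of $H$. The products $\gamma_{ki}\gamma_{kj}$, $\gamma_{kj}\gamma_{kl}$ and $\gamma_{ki}\gamma_{kj}\gamma_{kl}$ are probabilities of events on this path, and the first two are at least $\kappa/2$. Taking ratios, the rates of the two ends agree across $k$ up to $O(\kappa^2)$, and the rate of the middle vertex agrees up to $O(\kappa)$. The law of $X_j$ agrees up to $\kappa^3$, and its active label is common. Consequently, at every anchored vertex, the law of $(s_j,X_j)$ agrees across $k$ up to $O(\kappa)$ in variation.

Modify each law in two ways. Erase the edges within $U^c$ that are not in $H$, each of which is nonzero with probability at most $2\kappa$. At anchored vertices, replace $(\gamma_{kj},b_{kj})$ by $(\gamma_{1j},b_{1j})$. The resulting combination $\tilde F$ satisfies $\|F-\tilde F\|\le CJ^2\kappa$. Its marginals of order at most $m_r$ have norm at most $\delta'=\delta+CJ^2\kappa$.

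**Step 3: Revealing the anchored indicators.** Append $s_j$ to the label of each anchored vertex, and erase the edges between anchored vertices. Call the result $\hat F$. The erased entries are the same function of the appended indicators under every law, so $\|\tilde F\|\le\|\hat F\|$.

Let $g$ be a function of the array and the appended indicators on $S$, and let $j\in S$ be anchored. When $s_j=0$, all entries at $j$ take values that do not depend on $k$. Hence

$$g=g|_{s_j=1}+(1-s_j)g',$$

where the substitution concerns only the appended argument, $g'$ does not involve vertex $j$, and $\|g'\|_\infty\le2\|g\|_\infty$. By independence, replacing $1-s_j$ by the common constant $1-\gamma_{1j}$ changes none of the $r$ expectations. Removing the indicators one at a time gives $\|\hat F_S\|\le3^{|S|}\delta'$ for $|S|\le m_r$.

**Step 4: Removing the influence of $U$.** In $\hat F$, the set $U^c$ splits into common blocks of at most two vertices, with no edges between blocks. For $u\in U$, let $\mathcal D_u$ be the operator on measures that erases the edges from $u$ to $U^c$. These operators are commuting contractions, and

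$$\hat F=\sum_{A\subseteq U}\ \prod_{u\in A}(\mathrm{Id}-\mathcal D_u)\,G_A,\qquad G_A=\prod_{u\in U\setminus A}\mathcal D_u\hat F .$$

The operator $\mathrm{Id}-\mathcal D_u$ annihilates the mass on arrays with no nonzero edge from $u$ to $U^c$. For a map $\ell:A\to U^c$, let $\Omega_{A,\ell}$ be the event that $X_{u\ell(u)}\ne0$ for all $u\in A$. Then

$$\|\hat F\|\le\sum_{A\subseteq U}2^{|A|}\sum_\ell\|\mathbb 1_{\Omega_{A,\ell}}G_A\|.\tag{7}$$

Fix $A$ and $\ell$. Let $U'$ consist of $U$ and the blocks meeting $\ell(A)$, so that $|U'|\le3|U|$. The event $\Omega_{A,\ell}$ depends only on the indicators in $U'$, and it forces all of $A$ to be active. On this event, the entries of any other block, together with its edges to $A$, depend only on that block's own indicators.

Thus $\mathbb 1_{\Omega_{A,\ell}}G_A$ has the form required by Lemma B.1, with initial factor $X_{U'}$. The marginals needed there involve at most $3|U|+2r\le m_r$ vertices, so they have norm at most $3^{m_r}\delta'$. By (7), $\|F\|\le(2J)^C(\delta+\kappa)$. Since $\kappa=r^{1/3}\delta^{1/(6r^2)}$, the proof is complete. □

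### B.3 Proof of Theorem 2.3 (Local-to-Global Inequality)

*Proof.* Let $w$ be the left side of (4) with $m=m_{2K}$. If $w=0$, Lemma A.1 applies. Otherwise put $\tau=\sqrt w$. Round every scalar entry by $q(x)=\lfloor(x+u)/\tau\rfloor$, with one shift $u$ uniform on $[0,\tau)$. Since $q(0)=0$, the difference $F$ between the two rounded laws is a combination of $2K$ array laws.

For real $x,x'$, we have $\mathbb P_u(q(x)\ne q(x'))\le|x-x'|/\tau$. Hence $\mathbb E_u\|F_S\|\le Cw/\tau$ for $|S|\le m$. Summing over $S$, some shift gives $\max_{|S|\le m}\|F_S\|\le(2J)^C\sqrt w$. By Proposition B.2 and (4), $\|F\|\le(JR)^Cd(\theta,\theta')^{1/C}$.

The two arrays can be coupled so that their roundings agree except with probability $\|F\|/2$. When they agree, all entries differ by at most $\tau$. By (5), $\mathrm{TV}(P_\theta,P_{\theta'})\le\|F\|/2+RJ\sqrt w$, and (4) concludes. □

## C Proofs of Section 3

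### C.1 Proof of Proposition 3.2 (A Short List of Cluster Features)

*Proof.* We show that a bounded amount of information about $\theta$ determines all features, and then enumerate that information.

**Step 1: A bounded tree of witnesses.** We treat the two kinds of features separately, with a search tree in the style of Monien (1985). Its nodes are vertex sets, and its root is $\emptyset$. At a node $A$, consider the features $f$ of the given kind with $V(f)\supsetneq A$. Call $V(f)\setminus A$ the *petal* of $f$. Let $x_{kf}$ be the expectation of $f$ in cluster $k$ when the rates on $A$ are set to one.

For each ordered pair $k\ne h$, select $2^K+1$ *witnesses* in succession. Each witness $g$ maximizes $|x_{kg}-x_{hg}|$ among the features whose petal avoids all petals already selected at this node. Stop if no feature remains. Let $W_A$ be the union of the selected petals. The children of $A$ are the sets $A\cup\{u\}$, $u\in W_A$. The tree has depth at most three and size at most $C$.

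Route each feature $f$ from the root. At node $A$:

- if $V(f)=A$, it is *listed*;
- otherwise, if its petal avoids $W_A$, it is *solved at $A$*;
- otherwise it moves to a child $A\cup\{u\}\subseteq V(f)$.

At most $C$ features are listed. If some feature is solved at $A$, then the selection at $A$ did not stop early.

**Step 2: Measurements with nonnegative coefficients.** Let $f$ be solved at $A$. Among the witnesses $g$ of $(k,h)$, two have the same sign pattern $(\mathbb 1\{x_{ig}\ge x_{hg}\})_{i\le K}$. Call them $g=g_{kh}$ and $g'=g'_{kh}$, and put

$$q_{kh}(i)=(x_{ig}-x_{hg})(x_{ig'}-x_{hg'}),\qquad\Delta_{kh}=\min\{|x_{kg}-x_{hg}|,\ |x_{kg'}-x_{hg'}|\}.$$

Then $q_{kh}\ge0$, $q_{kh}(h)=0$ and $q_{kh}(k)\ge\Delta_{kh}^2$. Since $f$ was available at every selection,

$$|x_{kf}-x_{hf}|\le\Delta_{kh}.\tag{8}$$

Let $w_i=\omega_i\prod_{j\in A}\gamma_{ij}$. If $A\neq\emptyset$, then $f$ is an edge feature and vanishes unless all of $A$ is active. Hence $\omega_i\mathbb E_if=w_ix_{if}$. Since the petals are disjoint, every set $T$ of clusters with $k\notin T$ satisfies

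$$\mathbb E\Big[f\prod_{h\in T}(g_{kh}-x_{hg_{kh}})(g'_{kh}-x_{hg'_{kh}})\Big]=\sum_iw_i\,x_{if}\prod_{h\in T}q_{kh}(i).\tag{9}$$

The polynomial on the left has degree at most $8K$ and involves at most $3(2K-1)$ vertices.

**Step 3: Enumeration.** Enumerate the two trees, their witnesses and the pairs $g_{kh},g'_{kh}$. Enumerate also, to accuracy $\xi$, the weight vector within the simplex, all $w_i$, all witness values $x_{ig}$, and the expectations of the listed features. There are $(JR/\xi)^C$ possibilities.

For each possibility and each solved feature, search a $\xi$-grid of $[-R^4,R^4]^K$ for a vector $v$ that satisfies (8) and (9) in place of $(x_{if})_i$, up to a tolerance $R^C\xi$. Report $w_kv_k$, and discard the possibility if some search fails. For the correct possibility, the grid point nearest to the truth passes, so no search fails.

**Step 4: Accuracy.** For the correct possibility, let $u_i=v_i-x_{if}$. For some $\xi'\lesssim\xi$,

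$$|u_k-u_h|\le2\Delta_{kh}+\xi',\qquad\Big|\sum_iw_iu_i\prod_{h\in T}q_{kh}(i)\Big|\le\xi' .$$

Fix $k$ with $|u_k|>2\xi'$, and by symmetry assume $u_k>0$. Take $T=\{h:u_h<0\}$. Then $\Delta_{kh}\ge u_k/4$ for $h\in T$. In the sum, the terms $i\in T$ vanish and all other terms are nonnegative. Hence $w_ku_k(u_k/4)^{2|T|}\le\xi'$. Since $w_k\le1$ and $|T|\le K-1$, we obtain $w_k|u_k|\lesssim\xi^{1/(2K-1)}$. This bound also holds when $|u_k|\le2\xi'$. □

### C.2 Proof of Proposition 3.3 (Reconstruction with a Shared Background)

*Proof.* Call a quantity *known* if it can be computed to within $\kappa^{10}$ when $C_0$ is large enough. Powers of $R$ are harmless here, since $R\le1/\kappa$. Estimates are clipped to their allowed ranges.

**Step 1: Information in the edges.** Let $H_k$ be the graph of pairs whose estimated $|\mathbb E_kX_{jl}|$ is at least $\kappa$. The endpoints of its edges have rates at least $\kappa/(2R)\ge\kappa^2$. All other pairs satisfy $\mathbb E_k|X_{jl}|\le2\kappa$. On an edge $jl$ and on a path $i,j,l$ of $H_k$,

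$$\gamma_{kj}\gamma_{kl}=\frac{(\mathbb E_kX_{jl})^2}{\mathbb E_kX_{jl}^2},\qquad a_{kj}=\frac{\mathbb E_k[X_{jl}X_j]}{\mathbb E_kX_{jl}},\qquad\gamma_{kj}=\frac{\mathbb E_kX_{ij}\ \mathbb E_kX_{jl}}{\mathbb E_k[X_{ij}X_{jl}]}.$$

The denominators exceed a fixed power of $\kappa$ in absolute value, so these quantities are known. All rates in components with at least three vertices are therefore known. So is $\Sigma_{k,jl}=\mathbb E_kX_{jl}/(\gamma_{kj}\gamma_{kl})$ for any two vertices of the same component.

**Step 2: Information in the vertices.** The total variance of $X_j$ in cluster $k$ is $\gamma_{kj}(1-\gamma_{kj})\|a_{kj}-b_j\|_2^2$. From its estimate, label $(k,j)$ *mixed* or *pure*, so that the variance is at least $\kappa^5/2$ in the first case and at most $\kappa^5$ in the second.

Among laws with at most two atoms, a law with atoms $\alpha,\alpha'$ is determined by its moments of degree at most four. Indeed, integrating $\|x-\alpha\|_2^2\|x-\alpha'\|_2^2$ fixes the support, and the mean fixes the weights. By Lemma A.2, a grid search therefore recovers the law of $X_j$ in $\mathcal W$ to any prescribed power of $\kappa$. In the mixed case, the weights and the distance between the atoms exceed fixed powers of $\kappa$. The two weighted atoms are then known as an unordered pair. If moreover $j$ is not isolated in $H_k$, Step 1 tells which atom is $a_{kj}$, so $b_j$ and $\gamma_{kj}$ are known.

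If $j$ is pure and not isolated, then $(1-\gamma_{kj})\|a_{kj}-b_j\|_2^2\le\kappa^3$, so

$$\gamma_{kj}\ge1-\kappa\quad\text{or}\quad\|a_{kj}-b_j\|_2\le\kappa.\tag{10}$$

**Step 3: Choosing the background.** Write $\hat b_j\approx\alpha$ if $\hat b_j$ is within $2\kappa$ of the estimate of $\alpha$ in the supremum norm. Non-isolated vertices receive their estimated active labels. For each cluster, apply the following rules.

1. *Isolated mixed vertex.* Require $\hat b_j\approx\alpha$ or $\hat b_j\approx\alpha'$. The other atom and its weight become the active label and the rate.
2. *Isolated pure vertex.* Take rate one and active label $\mathbb E_kX_j$, with no requirement.
3. *Component with at least three vertices, or with two vertices not both pure.* All its rates are known, and we use their estimates. At a mixed vertex, require $\hat b_j\approx b_j$. At a pure vertex with estimated rate below $1-2\kappa$, require $\hat b_j\approx a_{kj}$.
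4. *Component with two pure vertices $j,l$.* Let $\hat p$ estimate $\gamma_{kj}\gamma_{kl}$. If $\hat p\ge1-3\kappa$, take both rates equal to one. Otherwise require $\hat b_j\approx a_{kj}$ or $\hat b_l\approx a_{kl}$. Give rate $\hat p$ to an endpoint where the requirement holds, and rate one to the other.

By (10), the true background meets all requirements. Each requirement is a disjunction of at most two statements that some $\hat b_j$ lies in a box. Intersect each box with the allowed range of $b_j$, and associate a Boolean variable with it. Forbid empty boxes, and forbid any two disjoint boxes for the same $j$.

The result is a satisfiable 2-SAT formula, which can be solved in polynomial time (Aspvall et al., 1979). Axis-parallel boxes that intersect pairwise have a common point. Any solution therefore yields a background $\hat b$ that meets all requirements.

**Step 4: Covariance matrices.** Make $\hat\Sigma_k$ block diagonal along the components of $H_k$. On each component with at least two vertices, find a matrix with spectrum in $[1/R,R]$ whose entries are within $2\kappa$ of their estimates. This convex set contains the Frobenius ball of radius $t/2$ around $(1-t)\Sigma+tI$, where $\Sigma$ is the true block and $t=\kappa/(2R)$. The ellipsoid method thus finds such a matrix in polynomial time (Grötschel et al., 1988).

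**Step 5: Accuracy.** Couple the true and the fitted arrays independently on each component.

- Under rules 1 and 2, the two laws of $X_j$ are at $\mathcal W$-distance $\lesssim\kappa$.
- Under rule 3, couple the indicators maximally. At each vertex, either the backgrounds differ by $O(\kappa)$ or the vertex is inactive with probability $O(\kappa)$.
- Under rule 4, couple the edge entry optimally. By (10) and by construction, all vertex entries are at expected distance $\lesssim\kappa$ from the active labels.

Entries between components vanish in the fit and have expected size at most $2\kappa$ in the truth. Every entry thus has expected discrepancy $\lesssim\kappa$, which proves the claim. □

### C.3 Proof of Theorem 3.1 (Learning without Separation)

*Proof.* Choose $\kappa$, then $\xi$, then $\delta$ as successively larger powers of $\varepsilon/R$, with exponents depending only on $K$.

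**Step 1: Local moments.** There are at most $(2J)^C$ local moments, and each corresponding monomial has variance $\lesssim1$. Medians of means estimate all of them to within $\delta$, with probability at least $1-\beta$, from $R^C\delta^{-2}\log(J/\beta)$ observations. We work on this event.

**Step 2: Latent moments.** For each $S$ with $|S|\le6K-3$, search a net of the parameter set on $S$ for a point that matches the estimated moments to within $2\delta$. A net of size $(R/\delta)^C$ suffices. By (4), the latent law of this point provides the input of Proposition 3.2 on $S$ to within $\xi$. The points found for different sets need not be compatible.

**Step 3: Candidates.** For each member of the list, retain the clusters whose proposed weight is at least $\xi^{1/(4K)}$. Divide by these weights and apply Proposition 3.3. Give the other clusters zero rates and the parent law $\mathcal N(0,I)$. Discard the member if the construction fails or exceeds its time bound.

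For the accurate member, the retained $\mathbb E_kf$ have error $\lesssim\xi^{1/(4K)}$, which is below $\kappa^{C_0}$. Local moments of $y$ are expectations of polynomials of bounded degree in $X_S$. This member therefore gives $\tilde\theta\in\Theta$ with $d(\tilde\theta,\theta)\lesssim\kappa$.

**Step 4: Selection.** Each local moment of a candidate is a sum of at most $K2^{6K-3}$ Gaussian moments. Return the candidate whose local moments are closest to the estimates in the supremum norm. Then $d(\hat\theta,\theta)\le d(\tilde\theta,\theta)+2\delta\lesssim\kappa$. The model is closed under marginalization, so Theorem 2.3 applies to each $S$ with $|S|$ in place of $J$. Our choice of $\kappa$ gives both stated bounds. □

## D Proofs of Section 4

### D.1 Proof of Theorem 4.2 (Selection Consistency)

*Proof.* **Part (i).** The set $Z=\{\theta'\in\Theta:d(\theta',\theta)=0\}$ is compact and semialgebraic. By Theorem 2.2, it consists of the parameters with law $P_\theta$. The number $N$ of positive entries of $\rho$ is constant on $Z$. If $N>0$, the $N$th largest entry is continuous and positive on $Z$, hence bounded away from zero.

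Lemma A.2, applied with $\theta$ fixed, shows that $\operatorname{dist}(\hat\theta,Z)$ is at most a negative power of $n$ with probability tending to one. Since $\rho$ is Lipschitz, the threshold $1/\log n$ eventually separates its zero entries from its positive entries.

**Part (ii).** Write $x\preceq x'$ if the array $x$ is obtained from $x'$ by resetting some vertices to the background and erasing their edges. Each cluster has a greatest atom for this order, in which all variables with positive rate are active. For a cluster of positive weight, the corresponding row of $B$ marks the vertices at which this atom has a non-background label or a nonzero edge.

Conditions (a) and (b) give positive weights, nonempty supports, and $a_{kj}\ne b_j$ on the supports. Condition (c) says that two clusters never have the same parameters on a nonempty common subset of their supports. The $K$ greatest atoms are therefore pairwise incomparable, and they are the maximal atoms of $\Lambda_\theta$.

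If $P_{\theta'}=P_\theta$, then $\Lambda_{\theta'}=\Lambda_\theta$. Each of these $K$ atoms must be the greatest atom of a cluster of $\theta'$ with positive weight. Hence $B(\theta')=B(\theta)$ up to relabelling.

**Part (iii).** For $K=1$, use (4) directly. Otherwise, call the given sets $S_0,\dots,S_{2K}$. By (5), the latent cluster laws on each of them are pairwise at $\mathcal W$-distance at least $\zeta=1/(3KR^2)$.

Fix variables $j,l$. At least $2K-2$ of the sets $S_1,\dots,S_{2K}$ avoid both. Following the grouping method of Allman et al. (2009), form two disjoint unions $L$ and $L'$ of $K-1$ such sets, and let $M=S_0\cup\{j,l\}$. The joint law of $(X_L,X_{L'},X_M)$ is

$$\sum_k\omega_k\,\Lambda_{k,L}\otimes\Lambda_{k,L'}\otimes\Lambda_{k,M}.$$

The laws $\Lambda_{k,L}$ are linearly independent. Indeed, a product of $K-1$ functions $\psi_{kh}$ as in (6), one on each set, has expectation $\mathbb 1\{i=k\}$ under $\Lambda_i$. The same holds on $L'$. Any two of the $\Lambda_{k,M}$ are distinct probability measures, hence linearly independent.

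Kruskal's (1977) theorem states that a decomposition of a three-way array into $K$ rank-one terms is unique, up to order, when the Kruskal ranks of its factors sum to at least $2K+2$. Here they sum to at least $K+K+2$. Consequently, for parameters restricted to $L\cup L'\cup M$, the equality $d(\theta,\theta')=0$ implies

$$g:=\min_{\pi}\max_k\big\{|\omega_k-\omega'_{\pi(k)}|+\mathcal W(\Lambda_{k,M},\Lambda'_{\pi(k),M})\big\}=0,$$

where $\pi$ ranges over permutations. The lower bounds $1/R$ on the weights and $\zeta$ on the distances define a closed semialgebraic set. Lemma A.2 thus gives $g\lesssim d(\theta,\theta')^{1/C}$, uniformly in $j$ and $l$.

Apply Theorem 3.1 with $\varepsilon=R^{-C}$ and take $\theta'=\hat\theta$. Once $g<\zeta/2$, the permutation is determined by the laws on $S_0$, so it is the same for all $j,l$. Each $\rho_{kj}$ is a function of $\omega_k$ and of first and second moments of two-vertex subarrays. For $C$ large enough, all entries of $\rho$ therefore have error at most $1/(4R)$, and thresholding recovers $B(\theta)$. □

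### D.2 Proof of Proposition 4.3 (Failure of the Classification Criterion)

*Proof.* **Step 1: A gap principle.** Fix a support $B^\star$ and a range for its rates. Let $\mathcal H$ be the closure of the corresponding functions $h_\theta$ under locally uniform convergence. The eigenvalue floor makes these functions uniformly bounded and uniformly Lipschitz, so $\mathcal H$ is compact.

Along a subsequence, each weighted Gaussian in (2) converges pointwise to a weighted Gaussian or to zero. Every $h\in\mathcal H$ therefore has the form $\sum_k\max_sg_{ks}$, where the $g_{ks}$ are nonnegative multiples of Gaussian densities with total mass at most one. Gaussian densities are everywhere positive, so

$$\textstyle\int h=1\ \Longrightarrow\ \text{at most one }g_{ks}\text{ is nonzero for each }k.\tag{11}$$

Let $p_0\notin\mathcal H$ be a Gaussian mixture density. By Jensen's inequality, $\int p_0\log h<\int p_0\log p_0$ for all $h\in\mathcal H$. Suppose that densities $p_w$ converge pointwise to $p_0$ as $w\to0$, with $\int p_w\log p_0\to\int p_0\log p_0$. Since $\log h$ is bounded above, Fatou's lemma makes $\int p_w\log h$ jointly upper semicontinuous at each $(0,h)$. By compactness, there is $c>0$ such that, for all small $w>0$,

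$$\sup_{h\in\mathcal H}\int p_w\log h\le\int p_w\log p_0-2c .$$

Fix such a $w$ and sample from $p_w$. Wald's compactness argument (van der Vaart, 1998, proof of Theorem 5.14) bounds $\limsup_n\sup_h n^{-1}\sum_i\log h(y_i)$ by the left side. Hence, with probability tending to one,

$$\sup_{h\in\mathcal H}\sum_i\log h(y_i)\le\sum_i\log p_0(y_i)-cn.\tag{12}$$

It remains to choose $p_w$ with support $B^\star$ so that another support attains $\sum_i\log p_0(y_i)-o(n)$. Let $\varphi$ be the standard normal density.

**Step 2: Vanishing rate floor.** Take $K=2$, $J=3$, supports $\{1,2\}$ and $\{3\}$, and weights $(1-w,w)$. Take unit active means, identity covariances, and rates $\gamma_{11}=\gamma_{23}=1/2$, $\gamma_{12}=1-w$. Conditions (a)–(d) hold, and the limit density is

$$p_0(y)=\tfrac12\{\varphi(y_1)+\varphi(y_1-1)\}\,\varphi(y_2-1)\,\varphi(y_3).$$

Define $\mathcal H$ with rates in $[0,1]$. If $p_0\in\mathcal H$, then by (11) each cluster supplies one of the two Gaussian components of $p_0$. Both components have mean one in $y_2$, whereas every Gaussian of the cluster with support $\{3\}$ has mean zero there. Thus $p_0\notin\mathcal H$.

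On the other hand, the supports $\{1,2\}$ and $\{2\}$, with equal weights and rates $1-\underline\gamma_n$, give $h\ge(1-\underline\gamma_n)^2p_0$. By (12), they beat $B^\star$ under any penalty of order $o(n)$.

**Step 3: Constant rate floor.** Take $K=J=1$, $p_w=\frac12\varphi+\frac12\varphi(\cdot-w)$ and $p_0=\varphi$. Conditions (a)–(d) hold. With rates in $[\underline\gamma,1-\underline\gamma]$, each $g_{1s}$ has mass at most $1-\underline\gamma$, so (11) gives $p_0\notin\mathcal H$. The empty support gives $h=p_0$, and by (12) it beats $B^\star$. □
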